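# A Power Test for Equilibrium Uniqueness in Lossy Resource-Splitting Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper strengthens the uniqueness test of Maljkovic, Nilsson and Geroliminis for multi-stage lossy games, which is a form of Rosen's monotonicity condition. For smooth concave games with budget or polymatroid constraints, we show that monotonicity is the case $p=1$ of a family of sufficient tests indexed by $p\in[0,\infty]$. We also prove a converse. If a collection of single-category stages with strictly concave profits gives a unique equilibrium for all numbers of players, stage scales, budgets and player-specific linear costs, then its invertible Jacobians pass one common test with non-strict inequality. For Tullock-like payoffs with strictly convex losses and separable convex costs, this determines exactly which open curvature ranges around zero guarantee uniqueness for every number of players. Finally, consider lossy Blotto games with common nonnegative linear costs, budgets that need not be exhausted, and player-specific stage weights. They have a unique equilibrium if the cross-ratios of the weights are at most $9$, and this constant is sharp.

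## I. Introduction

Fleet operators, network users and campaigns all divide limited resources among markets in which they meet the same rivals. A game-theoretic model of such an interaction gives a definite prediction only if its equilibrium is unique. Maljkovic, Nilsson and Geroliminis [1] introduced *lossy games*, in which part of each stage's profit is forfeited when participation is low. Their main theorem [1, Th. 2] (Lemma 2 in the revised version) is a uniqueness test. Under a commutativity assumption, it rewrites Rosen's condition [2] in terms of profits, costs and losses.

The closest results concern atomic splittable congestion games. To compare them, let $P(\Phi)$ be the payoff per unit of participation when total participation is $\Phi$, and let $\kappa=-\Phi P''/P'$ be its curvature. Harks [3] proved, for cost classes closed under positive affine maps, that uniqueness for *all* convex strategy sets is equivalent to strict monotonicity. For arbitrarily many players this requires $-2\le\kappa\le2$. Any wider range must therefore use the shape of the constraints.

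For simplices, the argument of Orda, Rom and Shimkin [4] covers $\kappa<1$. For polymatroid bases, Harks [5], extending [6], proved uniqueness for convex latencies, that is, for $\kappa\le0$. Zhang and Ghanem [7] treat concave revenues with equal budgets. With player-specific values, even two-player lottery Blotto games can have several equilibria [8], [9]. Ghosh [10] proves convergence of best-response dynamics in certain lottery Blotto games with similar values or small budgets. A share threshold of $3/4$, which we also meet, occurs in his results on Trading Post.

We show that the arguments of [2] and [4] belong to one family of tests, and that this family is essentially exhaustive. Our contributions, all for concave games with $C^2$ profits, are the following:

- We give a test that contains [1, Th. 2] and needs no commutativity. Under budget or polymatroid constraints it admits nonlinear test functions (Theorem 1).
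- For single-category Blotto games generated by a family of stages, we show that the resulting power test is necessary, up to strictness and singular Jacobians (Theorem 2).
- For Tullock-like payoffs with strictly convex losses and separable convex costs, we find the exact trade-off between lower and upper curvature bounds under these constraints. It runs from the range $(-\infty,3/2)$ to the range $(-2,2)$ (Theorem 3).
- For Blotto games with common convex costs, we prove uniqueness whenever $P'<0$ and the loss has positive second derivative (Theorem 4). For the weighted lossy Tullock game with nonnegative linear costs and inequality budgets, we obtain the sharp cross-ratio bound $9$ (Theorem 5).

The degree argument we use is standard [11], [12]. Pairing an operator with nonlinear test functions is an idea from the theory of accretive operators [13], [14].

Section II recalls the model, and Section III proves the test and its converse. Sections IV and V treat Tullock-like contests and Blotto games. Section VI evaluates the thresholds and Section VII concludes.

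*Notation:* The vectors $e_a$ form the standard basis, $\mathbf 1$ is the all-ones vector, and $\operatorname{sgn}0=0$. For $0\le p<\infty$, let $g_p(t)=\operatorname{sgn}(t)|t|^p$, with $g_0=\operatorname{sgn}$. For vectors $d$ and $\eta$, put
$$[d,\eta]_p=\sum_a d_a\,g_p(\eta_a),\qquad [d,\eta]_\infty=\min\{d_a\operatorname{sgn}\eta_a:\ |\eta_a|=\|\eta\|_\infty\}.$$
Smooth functions on closed sets are assumed to extend to a neighborhood.

## II. Lossy Markets with Splitting Constraints

There are $N\ge2$ players, $K$ stages and $m$ allocation categories. Player $i$ chooses $x_i=(x_{i,k})_k\in\mathcal X_i\subseteq\mathbb R_+^{Km}$ and earns $u_i=\sum_k u_{i,k}$. The stage profit $u_{i,k}=\mathbf p_{i,k}-\mathbf c_{i,k}$ is a payoff minus a cost, and it depends only on the allocations at stage $k$. In a lossy game [1], the potential profit of the stage splits as
$$W_k=\Psi_k(\Phi_k)+\sum_i\mathbf p_{i,k},$$
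where $\Phi_k=\sum_i\phi_{i,k}(x_{i,k})$ is the total participation and $\Psi_k$ is a decreasing loss. Our general results need only the following.

**Assumption 1.** Each $\mathcal X_i$ is nonempty, compact and convex. The stage profits are $C^2$, and $u_i$ is concave in $x_i$.

Let $\mathcal X=\prod_i\mathcal X_i$, $F=(-\nabla_{x_i}u_i)_i$ and $J=DF$. When coordinates are grouped by stage, $J$ is block diagonal with blocks $J_k$. A profile $x$ is a Nash equilibrium (NE) exactly when $F(x)^T(y-x)\ge0$ for all $y\in\mathcal X$. The proof of [1, Th. 2] identifies the matrix tested there with $-(J+J^T)$. Its hypothesis therefore gives
$$d^TJ(x)d>0\quad\text{for all }x\in\mathcal X,\ d\ne0.\tag{1}$$

**Definition 1 (Splitting set).** A *splitting set* is a polytope each of whose edges is parallel to some $e_a$ or some $e_a-e_b$.

Examples are the budget sets
$$\{x_i\ge0:\mathbf 1^Tx_i=R_i\}\quad\text{and}\quad\{x_i\ge0:\mathbf 1^Tx_i\le R_i\},\tag{2}$$
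their intersections with boxes, and all polymatroids and their base polytopes [15].

## III. Characterization of Uniqueness in Lossy Games

### A. A sufficient test

If $\mathcal X_i$ is a splitting set, let $\mathcal Q_i$ consist of the orthogonal projectors onto the direction spaces of its faces. Otherwise, let $\mathcal Q_i$ consist of all symmetric matrices with $0\preceq Q_i\preceq I$. Let $\mathcal Q$ be the compact set of block-diagonal matrices with blocks $Q_i\in\mathcal Q_i$. We first record the version of the index argument that we need.

**Lemma 1 (Index test).** *Under Assumption 1, suppose that $\det(I-Q+J(x)Q)>0$ for every NE $x$ and every $Q\in\mathcal Q$. Then there is exactly one NE.*

*Proof.* Let $\Pi$ be the projection onto $\mathcal X\subset\mathbb R^n$, and let $f(z)=F(\Pi z)+z-\Pi z$ be the normal map [11]. The map $x\mapsto x-F(x)$ is a bijection from the equilibria to the zeros of $f$. Since $f-\mathrm{id}$ is bounded, $f$ is proper and has degree one at every value. Its zero set is thus nonempty and compact.

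The projection is the $1$-Lipschitz gradient of a convex function. For a polytope, it agrees near almost every point with the projection onto the affine hull of a face. Hence, almost everywhere, $Q=D\Pi(z)$ lies in $\mathcal Q$ and $Df(z)=I-Q+J(\Pi z)Q$. By compactness, there are $c>0$ and an open neighborhood $U$ of the zero set such that $\det Df\ge c$ almost everywhere on $U$.

We use two facts about Lipschitz maps.

1. By Reshetnyak's theorem [16], a map with $\|Df\|^n\le C\det Df$ almost everywhere on a domain is constant or open. So $f$ is open on $U$.
2. For almost every $y$, the degree at $y$ equals $\sum_{f(z)=y}\operatorname{sgn}\det Df(z)$ [17].

For $y$ near $0$ all preimages lie in $U$, so almost every such $y$ has exactly one preimage. If $f$ had two zeros, openness would give every $y$ near $0$ at least two. ∎

Call a map $g$ *admissible* if it applies a scalar function $g^i$ to each coordinate of player $i$, where $g^i(0)=0$, $t\,g^i(t)\ge0$, and $g^i$ is linear unless $\mathcal X_i$ is a splitting set.

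**Theorem 1 (Uniqueness test).** *Under Assumption 1, suppose that for every NE $x$ and every $d\ne0$ there is an admissible $g$ with*
$$d^Tg\big(J(x)d\big)>0.\tag{3}$$
*Then the game has exactly one NE.*

*Proof.* Fix an NE and $Q\in\mathcal Q$. By (3), $J$ is invertible. Put $M_\tau=(1-\tau)J^{-1}+\tau I$ for $\tau\in[0,1]$. Given $\eta\ne0$, choose $g$ for $d=J^{-1}\eta$. Then $g(\eta)\neq0$, so $g(\eta)^T\eta>0$ and
$$g(\eta)^TM_\tau\eta>0.\tag{4}$$
Thus every $M_\tau$ is invertible, and $\det J>0$.

Next we claim that every admissible $g$ and every $z$ satisfy
$$g\big((I-Q)z\big)^TQz\ge0.\tag{5}$$
For a player with linear $g^i$, this follows from $(I-Q_i)Q_i\succeq0$. For a splitting set, the range $L$ of $Q_i$ is spanned by edge directions. Hence $L^\perp$ is defined by equations of the form $\eta_a=0$ and $\eta_a=\eta_b$. These equations are preserved by $g^i$, so that player contributes zero to (5).

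Suppose $M_\tau(I-Q)z+Qz=0$. Then (4) and (5) force $(I-Q)z=0$, hence $Qz=0$ and $z=0$. So $\det(M_\tau(I-Q)+Q)$ never vanishes, and it equals one at $\tau=1$. Since
$$I-Q+JQ=J\big(M_0(I-Q)+Q\big),$$
Lemma 1 applies. ∎

**Corollary 1 (Power test).** *Let Assumption 1 hold and let all $\mathcal X_i$ be splitting sets. Suppose that for each NE $x$ there is $p\in[0,\infty]$ with $[d,J_k(x)d]_p>0$ for all $k$ and all $d\neq0$. Then the NE is unique.*

*Proof.* For finite $p$, take $g^i=g_p$ and sum over the stages. For $p=\infty$, take $g^i(t)=\operatorname{sgn}t$ if $|t|=\|Jd\|_\infty$, and $g^i(t)=0$ otherwise. ∎

**Remark 1.** With $g=\mathrm{id}$, Theorem 1 contains (1) for arbitrary convex sets. Linear $g^i$ that depend on $d$ give a block P-condition as in [11]. The new cases are the nonlinear ones.

The case $p=0$ contains the theorem of [5] for $C^2$ convex latencies with positive derivative. There $(J_kd)_i=a_i(d_i+b_iD)$, with $a_i,b_i>0$ and $D=\mathbf 1^Td$. If $D=0$, then $[d,J_kd]_0=\|d\|_1$. If $D>0$, then $(J_kd)_i\le0$ implies $d_i<0$, so $[d,J_kd]_0\ge D$. The case $D<0$ is symmetric.

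### B. Necessity of the power test

From now on $m=1$. To give a stage the *scale* $\rho>0$ means to replace its profits by $\rho\,u_{i,k}(\cdot/\rho)$. We allow a player to lack access to a stage, in which case that coordinate is deleted. The proofs above are unaffected.

The next lemma produces all our counterexamples. Fix $\nu,v\in\mathbb R^N$. A *base point* of stage $k$ is an allocation $\xi_k\ge0$, with support $S_k$, at which:

- the marginal profit of each $i\in S_k$ equals $\nu_i$;
- the marginal profit of each other player $i$ with access is less than $\nu_i$;
- the principal submatrix of $J_k$ on $S_k$ is invertible.

Its *response* is the vector $d_k$ supported on $S_k$ with $(J_kd_k)_i=v_i$ for $i\in S_k$.

**Lemma 2 (Two equilibria).** *Take finitely many stages with base points and with $C^2$ profits concave in the own allocation. Suppose each player $i$ has a designated private stage with $S_k=\{i\}$. Suppose the remaining stages have scales $\rho_k>0$ such that, summing over them,*
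$$v_i\sum_k\rho_kd_{i,k}<0\quad\text{for every }i.\tag{6}$$
*Then, for suitable private scales and budgets $R_i>0$, the game with constraints $x_i\ge0$, $\mathbf 1^Tx_i=R_i$ has at least two NE. If $\nu>0$, the same holds with $\mathbf 1^Tx_i\le R_i$.*

*Proof.* The inverse function theorem gives allocations $\xi_k(t)=\xi_k+td_k+o(t)$ with support $S_k$ at which each $i\in S_k$ has marginal profit $\nu_i-tv_i$. For small $t$, the other players' marginal profits are below $\nu_i-tv_i$.

Fix a small $t>0$. By (6), the sum of $\rho_k(\xi_{i,k}(t)-\xi_{i,k})$ over the non-private stages has the sign of $-v_i$. In the private stage of $i$, the change has the sign of $v_i$, because $(J_k)_{ii}>0$. Choose the private scale so that the two changes cancel.

The distinct profiles $(\rho_k\xi_k)_k$ and $(\rho_k\xi_k(t))_k$ now spend the same budgets. They satisfy the KKT conditions with multipliers $\nu$ and $\nu-tv$, so both are equilibria. If $\nu>0$, both multiplier vectors are positive for small $t$. ∎

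**Definition 2 (Generated games).** A *stage type* with $n$ seats is a tuple $\pi=(\pi_1,\dots,\pi_n)$ of $C^2$ profits on $\mathbb R^n_+$ with $\partial^2\pi_j/\partial\xi_j^2<0$. Write $J_\pi=-(\partial^2\pi_j/\partial\xi_j\partial\xi_l)_{j,l}$. In a Blotto game *generated* by a family $\mathcal S$ of types, each stage is a member of $\mathcal S$ with an arbitrary scale and arbitrary seat-specific linear costs. Its seats go to distinct players or stay empty, with allocation zero. Each player holds at least one seat and divides a fixed positive budget among the seats it holds.

**Theorem 2 (Exactness).** *Let $\mathcal S$ be any family of stage types.*

*(i) Suppose some $p\in[0,\infty]$ satisfies $[d,J_\pi(\xi)d]_p>0$ for all $\pi\in\mathcal S$, $\xi\ge0$ and $d\ne0$. Then every generated game has a unique NE.*

*(ii) Suppose every generated game has a unique NE. Then some $p\in[0,\infty]$ satisfies $[d,J_\pi(\xi)d]_p\ge0$ for all $\pi\in\mathcal S$, all $d$, and all $\xi\ge0$ at which $J_\pi(\xi)$ is invertible.*

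*Proof.* Scales and linear costs do not change the set of Jacobians. The test passes to principal submatrices by setting $d_j=0$ on empty seats. So (i) follows from Corollary 1.

For (ii), suppose that no such $p$ exists. A *pair* is $(d,\eta)$ with $\eta=J_\pi(\xi)d$, where $\pi\in\mathcal S$, $\xi>0$, $J_\pi(\xi)$ is invertible, and the entries of $\eta$ are nonzero with distinct moduli. For a pair, put
$$c_j=d_j\operatorname{sgn}\eta_j,\qquad \varphi(p)=\frac{\sum_jc_j|\eta_j|^p}{\sum_j|\eta_j|^p}.$$
We regard $\eta$ as the free variable. The function $\varphi$ extends to $p\in[-\infty,\infty]$ and is jointly continuous in $(\eta,p)$. Its values at $+\infty$ and $-\infty$ are the $c_j$ belonging to the largest and the smallest modulus.

*Step 1: each $p\in[-\infty,\infty]$ has a pair with $\varphi(p)<0$.* For $p\ge0$, start from a violation of the inequality in (ii). Perturb $\eta$ so that its moduli become nonzero and distinct, as follows.

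- If $0<p<\infty$, any small perturbation keeps the violation.
- If $p=0$, give each zero entry a sign for which $d_j\operatorname{sgn}\eta_j\le0$ at the original $d$.
- If $p=\infty$, make the offending entry the only largest one.

Then move $\xi$ into the interior with $\eta$ fixed.

Now let $p<0$. The matrix found for $p=1$ is not diagonal, since its diagonal is positive. So its inverse $M$ has a nonzero off-diagonal entry in some row $j$. Fix nonzero $\eta_l$, $l\ne j$, with distinct moduli and with $\zeta=\sum_{l\ne j}M_{jl}\eta_l\ne0$. Let $\eta_j\to0$ with the sign of $-\zeta$. Then $\varphi(p)\to-|\zeta|$.

*Step 2: a polynomial certificate.* By compactness, finitely many pairs, indexed by $r$, satisfy $\min_r\varphi_r<0$ on $[-\infty,\infty]$. This survives rounding all moduli to integer powers of a number $\lambda>1$ close to one. After multiplying each pair by a power of $\lambda$, we have $|\eta_{r,j}|=\lambda^{n_{r,j}}$ with $\min_jn_{r,j}=0$. Let $m_r=\max_jn_{r,j}$ and
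$$f_r(X,Y)=\sum_jc_{r,j}X^{n_{r,j}}Y^{m_r-n_{r,j}}.$$
On the segment $X,Y\ge0$, $X+Y=1$, the form $f_r$ has the sign of $\varphi_r(p)$ for $X/Y=\lambda^p$, endpoints included. Hence $\sum_r\max(-f_r,0)f_r<0$ on the segment.

Replace $\max(-f_r,0)$ by its Bernstein polynomial of degree $L-m_r$, with $L$ large. This gives forms $h_r=\sum_lh_{r,l}X^lY^{L-m_r-l}$ with $h_{r,l}\ge0$ and $\sum_rh_rf_r<0$ on the segment.

Pólya's theorem [18] states that a form positive on the segment has all coefficients positive after multiplication by a high power of $X+Y$. Multiplying the $h_r$ by such a power and increasing $L$ accordingly, we may assume that all $L+1$ coefficients of $\sum_rh_rf_r$ are negative.

*Step 3: the game.* Take one player for each value $v_i\in\{\pm\lambda^l:0\le l\le L\}$, and set $\nu=0$. For each $(r,l)$ with $h_{r,l}>0$ and each sign $\varsigma$, create a stage with the type and allocation of pair $r$. Give seat $j$ to the player with value $\varsigma\lambda^l\eta_{r,j}$. Choose linear costs that make the marginal profits zero, and use the scale $h_{r,l}\lambda^{-l}$.

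The response of this stage is $\varsigma\lambda^ld_r$. So seat $j$ contributes $h_{r,l}c_{r,j}$ to its holder's sum $\operatorname{sgn}(v_i)\sum_k\rho_kd_{i,k}$. A player with $|v_i|=\lambda^{l+n_{r,j}}$ holds that seat for exactly one sign $\varsigma$. Therefore, if $|v_i|=\lambda^q$, this sum is the coefficient of $X^qY^{L-q}$ in $\sum_rh_rf_r$, and (6) holds.

Add private stages, each with a single occupied seat and a linear cost that cancels its marginal profit at some positive allocation. Lemma 2 gives a generated game with two NE, a contradiction. ∎

## IV. Games with Tullock-Like Lossy Contests

Let $\phi_{i,k}(x_{i,k})=x_{i,k}$. The proportionally fair payoffs of [1, Prop. 1], with fictitious participation $\varepsilon_k(\cdot)>0$, are
$$\mathbf p_{i,k}=x_{i,k}P_k(\Phi_k),\qquad P_k(\Phi)=\frac{W_k}{\Phi+\varepsilon_k(\Phi)}.\tag{7}$$
We assume that $P_k$ is $C^2$ with $P_k'<0$, and put $\kappa_k=-\Phi P_k''/P_k'$. Since $\Psi_k=W_k-\Phi P_k$, we have $\Psi_k''=|P_k'|(2-\kappa_k)$. Thus $\kappa_k<2$ means $\Psi_k''>0$.

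For costs $\mathbf c_{i,k}(x_{i,k})$, differentiation gives
$$(J_kd)_i=|P_k'|\big(a_id_i+(1-\kappa_ks_i)D\big),\qquad a_i=1+\frac{\mathbf c_{i,k}''}{|P_k'|},\tag{8}$$
where $D=\mathbf 1^Td$ and $s_i=x_{i,k}/\Phi_k$. If $\Phi_k=0$, we set $s_i=1/N$. For convex costs and $\kappa_k<2$, the diagonal of $J_k$ is positive, so profits are concave in the own allocation.

Let $\mathcal C(\alpha,\gamma)$ be the class of lossy games with payoffs (7), convex $C^2$ costs $\mathbf c_{i,k}(x_{i,k})$, splitting sets, and $-\alpha<\kappa_k<\gamma$ on the feasible range. The numbers $N$ and $K$ are arbitrary. For $p\in[0,1]$, define
$$A(p)=\inf_{z>1}\Big(z-1+\frac1{z^p-1}\Big),\qquad B(p)=\inf_{z>0}\Big(1+z+\frac1{1+z^p}\Big),$$
with $A(0)=\infty$. Then $B(0)=3/2$, $A(1)=B(1)=2$, and $B\le2$.

**Theorem 3 (Exact curvature ranges).** *Let $0<\alpha\le\infty$ and $0<\gamma\le2$. Every game in $\mathcal C(\alpha,\gamma)$ has a unique NE if and only if*
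$$\alpha\le A(p)\ \text{ and }\ \gamma\le B(p)\quad\text{for some }p\in[0,1].\tag{9}$$
*If (9) fails, uniqueness already fails for a game with simplex constraints and positive linear costs.*

*Proof.* Put $h(z)=(1-g_p(z))(z-1+\kappa)$. For $z>1$ and $p>0$, the difference $h(z)-1$ has the sign of $-\kappa-\big(z-1+\frac1{z^p-1}\big)$. For $z>0$, the difference $h(-z)-1$ has the sign of $\kappa-\big(1+z+\frac1{1+z^p}\big)$.

*Sufficiency.* Let $p$ satisfy (9) and fix a stage, so that $-A(p)<\kappa<B(p)$. The two sign relations give $h<1$ outside $[0,1]$; for $p=0$, note that $h=0$ on $z>1$. On $[0,1]$ we have $0\le1-g_p(z)\le1-z$ and $z-1+\kappa<1+z$, so $h<1$ there too.

We verify the power test, dropping the positive factor $|P_k'|$ in (8). If $D=0$, the pairing is $\sum_id_ig_p(a_id_i)>0$. Otherwise, by homogeneity and oddness, assume $D=1$. Put $z_i=a_id_i+1-\kappa s_i$. Then
$$a_i(1-g_p(z_i))d_i=(1-s_i)(1-g_p(z_i))(z_i-1)+s_ih(z_i)\le s_ih(z_i).$$
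Since $a_i\ge1$ and $\sum_is_i=1$,
$$\sum_id_ig_p(z_i)=1-\sum_i(1-g_p(z_i))d_i\ge1-\sum_is_i\max\{h(z_i),0\}>0.$$
Corollary 1 gives uniqueness.

*Necessity.* Suppose (9) fails. Taking $p=0$ and $p=1$ shows that $\gamma>3/2$ and $\alpha>2$. Let $\mathcal S$ consist of all types $\pi_j=\xi_jP(\mathbf 1^T\xi)$ for which, on $\mathbb R_+$, $P'<0$, $(\Phi P)'>0$ and the curvature lies in $(-\alpha,\gamma)$.

Every $\kappa\in(-\alpha,\gamma)$ is the curvature of such a $P$ at $\Phi=1$. To see this, choose a continuous $\hat\kappa$ with values in $(-\alpha,\gamma)$ that is $0$ near zero, $\kappa$ at one, and $3/2$ for large arguments. Put
$$q(\Phi)=\exp\Big(-\int_0^\Phi\frac{\hat\kappa(t)}{t}\,dt\Big),\qquad P(\Phi)=C+\int_\Phi^\infty q(t)\,dt,$$
with $C>\sup_\Phi\Phi q(\Phi)$, which is finite.

Take $n+1$ seats and $\xi=e_1$. The Jacobian (8) is invertible because $n+2-\kappa>0$. Solving $J_\pi d=|P'|\,(z,1,\dots,1)^T$ gives
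$$D=\frac{z+n}{n+2-\kappa},\qquad d_1=z-(1-\kappa)D.$$
For finite $p$, as $n\to\infty$,
$$|P'|^{-p}[d,J_\pi d]_p=g_p(z)d_1+D-d_1\longrightarrow1-h(z).$$

For $p\in[0,1]$, either $\alpha>A(p)$ or $\gamma>B(p)$. The sign relations then give $\kappa\in(-\alpha,\gamma)$ and $z$ with $h(z)>1$. For $p>1$, take $\kappa\in(-\alpha,-2)$ and $z=2$, so that $h(2)=(2^p-1)(-\kappa-1)>1$. The same choice gives $d_1\to1+\kappa<0$, which settles $p=\infty$.

By Theorem 2(ii), some generated game has two NE. Its linear costs equal marginal payoffs, so they are positive. Give each player access to its missing stages at a linear cost larger than the stage's $P(0)$ plus the moduli of both of that player's multipliers. Both equilibria persist on the full simplices. Finally, choose $W_k$ larger than $\Phi P_k(\Phi)$ at $\Phi=\sum_iR_i$. Then $\Psi_k$ is positive and decreasing on the feasible range, and (7) holds with $\varepsilon_k=\Psi_k/P_k>0$. ∎

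## V. Connection to Colonel Blotto Games

When each player has a single budget, positive and negative changes of the multipliers can be weighted differently. This refines the case $p=0$.

**Lemma 3 (Share test).** *Let Assumption 1 hold with sets of the form (2). Suppose $(J_kd)_i=a_{i,k}d_i+b_{i,k}\mathbf 1^Td$ with $a_{i,k}>0$, and put $\theta_{i,k}=\max\{0,-b_{i,k}/a_{i,k}\}$. Assume that at every NE all $\theta_{i,k}<1$, each stage has at most one positive $\theta_{i,k}$, and*
$$\theta_{i,k}+\theta_{j,l}\le1\quad\text{for all }i\ne j\text{ and all }k,l.$$
*Then the NE is unique.*

*Proof.* Let $L$ be the range of $Q\in\mathcal Q$. The determinant in Lemma 1 is that of $QJ$ restricted to $L$. With $J+\tau I$ in place of $J$, it is positive for large $\tau$. So it suffices to show, for each $\tau\ge0$, that $d\in L$ and $(J+\tau I)d\perp L$ imply $d=0$.

Player $i$'s part of $L$ consists of the vectors supported on some set $K_i$, with or without the condition $\sum_kd_{i,k}=0$. Hence there is $v_i$ such that
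$$(a_{i,k}+\tau)d_{i,k}+b_{i,k}D_k=v_i\quad(k\in K_i),\qquad D_k=\sum_jd_{j,k},$$
and $v_i=0$ if the zero-sum condition is absent.

By hypothesis, we can choose $\mu\in(0,1)$ with $\theta_{i,k}\le\mu$ whenever $v_i<0$, and $\theta_{i,k}\le1-\mu$ whenever $v_i>0$. Let $y_i$ be $\mu$, $0$ or $\mu-1$ according as $v_i$ is positive, zero or negative. Then $\sum_k\sum_iy_id_{i,k}=0$. We show that the inner sum is positive whenever $d_k\ne0$.

If $D_k=0$, each nonzero $d_{i,k}$ has the sign of $y_i$. If $D_k>0$, write
$$\sum_iy_id_{i,k}=\mu D_k-\sum_{i:\,v_i\le0,\ k\in K_i}(\mu-y_i)d_{i,k}.$$
In the last sum, $d_{i,k}\le\theta_{i,k}D_k$, strictly if $v_i<0$. So at most one term is positive. That term is at most $\mu\theta_{i,k}D_k<\mu D_k$ if $v_i=0$, and less than $\theta_{i,k}D_k\le\mu D_k$ if $v_i<0$. The case $D_k<0$ is symmetric. Hence $d=0$. ∎

The counterexamples of Theorem 3 use player-specific costs. If costs are common, as in the Blotto game of [1], no lower curvature bound is needed.

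**Theorem 4 (Convex losses).** *Consider payoffs (7) with $P_k'<0$ and $\Psi_k''>0$, common convex $C^2$ costs $\mathbf c_k(x_{i,k})$, and sets (2) with arbitrary budgets. Then the NE is unique.*

*Proof.* By (8), $\theta_{i,k}\le\max\{0,\kappa_ks_i-1\}<1$, and $\theta_{i,k}>0$ requires $x_{i,k}>\Phi_k/2$. At an NE, let $\nu_i$ be player $i$'s budget multiplier. With $\Phi_k$ fixed, the marginal profit $P_k+xP_k'-\mathbf c_k'(x)$ strictly decreases in the own allocation $x$. So $\theta_{i,k}>0$ implies $\nu_i<\nu_j$ for all $j\neq i$. At most one player therefore has any positive $\theta_{i,k}$, and Lemma 3 applies. ∎

We now let the players weight the stages of the Blotto game in [1] differently, for instance through different discount factors:
$$u_i=\sum_k\omega_{i,k}\Big(\frac{W_kx_{i,k}}{\Phi_k+\varepsilon_k}-\beta_kx_{i,k}\Big),\qquad x_i\ge0,\quad\mathbf 1^Tx_i\le R_i.\tag{10}$$
Here $\omega_{i,k},W_k,\varepsilon_k>0$ and $\beta_k\ge0$ are constants. Let
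$$\chi=\max_{i,j,k,l}\frac{\omega_{i,k}\,\omega_{j,l}}{\omega_{j,k}\,\omega_{i,l}}.$$

**Theorem 5 (Player-specific weights).** *If $\chi\le9$, the game (10) has a unique NE. For every $\chi_0>9$, some game (10) with $\chi<\chi_0$ has at least two NE.*

*Proof. Uniqueness.* Put $T_k=\Phi_k+\varepsilon_k$ and $\sigma_{i,k}=x_{i,k}/T_k$. The marginal profit is $\omega_{i,k}\big(W_k(1-\sigma_{i,k})/T_k-\beta_k\big)$. Moreover, $a_{i,k}=\omega_{i,k}W_k/T_k^2$ and $b_{i,k}=a_{i,k}(1-2\sigma_{i,k})$. So $\theta_{i,k}=\max\{0,2\sigma_{i,k}-1\}<1$, and it is positive for at most one player per stage.

At an NE with multipliers $\nu\ge0$, suppose $\theta_{i,k},\theta_{j,l}>0$ with $i\ne j$. Let $o_{i,k}=\sigma_{i,k}/(1-\sigma_{i,k})>1$. Since $1-\sigma_{j,k}>\sigma_{i,k}$ and $\beta_k\ge0$,
$$\frac{\nu_j}{\omega_{j,k}}\ge\frac{W_k(1-\sigma_{j,k})}{T_k}-\beta_k>o_{i,k}\Big(\frac{W_k(1-\sigma_{i,k})}{T_k}-\beta_k\Big)=o_{i,k}\frac{\nu_i}{\omega_{i,k}}.$$
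The same holds with $(i,k)$ and $(j,l)$ interchanged. Hence $\nu_i,\nu_j>0$, and multiplying the two inequalities gives $o_{i,k}o_{j,l}<\chi\le9$.

The function $\log o=\log\frac{1+\theta}{1-\theta}$ is convex and increasing on $[0,1)$, and it equals $\log3$ at $\theta=1/2$. So $\theta_{i,k}+\theta_{j,l}\le1$, and Lemma 3 applies.

*Sharpness.* Fix $\sigma\in(3/4,1)$ and $r\in(1,4\sigma-2)$. Choose $z=(3/2)^L$ so large that $r(1-2/z)>1$, and choose numbers
$$r(1-2/z)>r_{-L}>\dots>r_{L-1}>1.$$
We apply Lemma 2 with $\nu=\mathbf 1$. Players 1 and 2 have $v_1=1$ and $v_2=-1$. For $-L\le l\le L$, a group $G_l^\pm$ of $n$ players has $v_i=\pm(3/2)^l$.

Every stage has $W=1$, base allocations $\sigma_i$, and $\varepsilon=1-\sum_i\sigma_i$. Let $\delta>0$ be small. Put $\omega_i=w_i/(1-\beta)$, where $w_i=(1-\beta)/(1-\beta-\sigma_i)$ on the support and $w_i=1-\delta$ off it. The marginal profits are then $1$ on the support and $1-\delta$ off it. Up to the factor $1-\beta$, which we absorb into the scale, the response solves
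$$w_i\big(d_i+(1-2\sigma_i)\mathbf 1^Td\big)=v_i\qquad(i\in S).\tag{11}$$
This system is invertible because $1+|S|-2\sum_i\sigma_i>0$.

We use the following stages, together with their mirror images, which swap players $1,2$ and groups $G_l^+,G_l^-$. Limits are taken as $\delta\to0$ and then $n\to\infty$.

- **(a)** Let $\beta=0$. Player 2 allocates $\sigma$, player 1 allocates $1-\sigma-(n+1)\delta$, and each member of $G_L^+$ allocates $\delta$. Then $\mathbf 1^Td\to z$, $d_2\to(2\sigma-1)z-(1-\sigma)$ and $d_1\to\sigma-(2\sigma-1)z$. The group's total response tends to $z-(2\sigma-1)$. The scale is $1/z$.
- **(b)** Let $\beta=0$. Player 1 and each member of $G_{-L}^+$ allocate $\delta$. Then $\mathbf 1^Td\to1/z$ and $d_1\to1-1/z$. The group's total tends to $2/z-1$. The scale is $r$.
- **(c)** For each $-L\le l<L$, let $\beta=1-2\delta$. Members of $G_l^+$ allocate $\delta^2$ and members of $G_{l+1}^+$ allocate $\delta$, so their weights $w_i$ tend to $1$ and $2$. With $t=(3/2)^l$, we get $\mathbf 1^Td\to7t/8$, and the individual responses tend to $t/8$ and $-t/8$. The scale is $8r_l/(nt)$.

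Consider the limit of $\operatorname{sgn}(v_i)\sum_k\rho_kd_{i,k}$, added up within each group:

| Players | Limit |
|---|---|
| 1 or 2 | $1/z-(4\sigma-2)+r(1-1/z)$ |
| $G^\pm_{-L}$ | $r_{-L}-r(1-2/z)$ |
| $G_l^\pm$, $-L<l<L$ | $r_l-r_{l-1}$ |
| $G_L^\pm$ | $1-(2\sigma-1)/z-r_{L-1}$ |

All entries are negative, and members of a group have equal responses. So (6) holds for large $n$ and then small $\delta$. Add private stages with $\beta=0$ and allocation $\delta$. Lemma 2 gives two NE.

The weights $\omega$ and $w$ have the same cross-ratios. As $\delta\to0$, players 1 and 2 have weights $1/\sigma$ and $1/(1-\sigma)$, in either order, in stage (a) and its mirror image, and weight $1$ elsewhere. All other weights tend to $1$ or $2$. The limit of $\chi$ is therefore at most
$$\max\Big\{\frac{\sigma^2}{(1-\sigma)^2},\ \frac2{1-\sigma},\ 4\Big\},$$
which tends to $9$ as $\sigma\downarrow3/4$. ∎

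## VI. Numerical Illustration

The thresholds of Theorem 3, rounded down, are as follows.

| $p$ | $0$ | $1/4$ | $1/2$ | $3/4$ | $1$ |
|---|---|---|---|---|---|
| $A(p)$ | $\infty$ | $5.15$ | $3.21$ | $2.43$ | $2$ |
| $B(p)$ | $1.5$ | $1.72$ | $1.85$ | $1.94$ | $2$ |

Curvatures in $(-3.2,1.85)$ thus guarantee uniqueness. This range lies neither in the monotone range $[-2,2]$ nor in the range $\kappa<1$. Since $A$ is nonincreasing and $B$ is nondecreasing, the slightly larger range $(-3.3,1.87)$ already contains a Blotto game with two equilibria.

## VII. Conclusion

Under splitting constraints, the monotonicity test for lossy games extends to a family of power tests. For generated single-category Blotto games, this family is exhaustive up to strictness and singular Jacobians, and it yields the exact curvature ranges of Theorem 3. Our counterexamples may use many players, so the thresholds for a fixed $N$ are not determined here. The example showing that $9$ is sharp uses positive costs, and we do not claim that $9$ is optimal when all costs vanish. General receding horizon constraints need not be splitting sets, and when they are not, Theorem 1 provides only linear test functions.
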